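\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Vote Delegation and Misbehavior:\\ A Short Proof for Every Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the Poisson delegation game of Gersbach, Mamageishvili and Schneider. In this game, $f\geq 1$ misbehaving agents always vote, and each well-behaving agent either votes at cost $c>0$ or passes the vote to a uniformly random voter. Their main theorem says that well-behaving agents lose in symmetric equilibrium once $f$ exceeds a threshold of order $1/c^2$ and the expected population is large relative to $f$. We give a short, elementary proof. It shows that voting instead of delegating raises the probability of winning by at most $2/\sqrt f$, for every population size and every delegation probability. Hence, if $f>4/c^2$, all well-behaving agents delegate in the only symmetric equilibrium, and they lose. The condition on the population is not needed.
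\end{abstract}

\section{Introduction}\label{sec:introduction}

We ask why a committed group of voters can defeat a much larger group whose members may delegate their votes. The question matters for blockchain governance and for liquid democracy. In both settings, delegation spares an agent the effort of voting, but the vote may end up with an opponent if preferences cannot be observed.

\citet{GMS} model this trade-off as a Poisson game. There are $f$ misbehaving voters and, on average, $n$ well-behaving agents, for whom a ballot costs $c$. For each positive integer $\delta$, their main theorem provides thresholds $f^*$ of order $\delta^2/c^2$ and $n^*$ of order $f^2/\delta^2$ beyond which no well-behaving agent votes in a symmetric equilibrium.

Their proof divides the possible turnouts into three ranges, one of which is divided further. It combines Hoeffding's inequality, Poisson tail bounds, two branches of the Lambert $W$ function and Stirling's inequality. The large population supplies enough delegated votes for the concentration bounds to take effect. We give a proof that needs neither the division into ranges nor any of these tools.

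\medskip
\emph{Set-up and Results}
\medskip

We keep the model unchanged. The quantity to be bounded is the gain from voting: the increase in the probability of winning when one well-behaving agent votes instead of delegating. We prove that it is at most $2/\sqrt f$ for all $f\geq1$, all $n>0$ and all symmetric strategies of the other agents. Thus, well-behaving agents lose whenever $f>4/c^2$. This gives the original theorem for every $\delta$, with an explicit constant and without the lower bound on $n$.

The proof has three steps. First, if $v$ well-behaving agents vote, their expected share of all votes is $v/(v+f)$, however many votes are delegated. By Markov's inequality, they win with probability at most $2v/(v+f)\leq\sqrt{v/f}$. Second, one more delegator never harms them more than the loss of one of their voters. So the gain from voting is at most the effect of two additional voters. Third, if turnout is Poisson with mean $\lambda>0$, the Cauchy--Schwarz inequality bounds the effect of an additional voter by the root mean square of the winning probability, divided by $\sqrt\lambda$. By the first step, this root mean square is at most $\sqrt{\lambda/f}$, and $\lambda$ cancels.

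The cancellation reflects two reasons for not voting. When expected turnout is low, defeat is likely with or without one more ballot. When it is high, one ballot is small compared with the fluctuations of turnout. A single inequality covers both situations and everything in between.

\medskip
\emph{Applications}
\medskip

The bound can be applied without knowing the size of the electorate. If $c=0.1$, for example, then in this model $401$ misbehaving voters win in the only symmetric equilibrium, whether they face a thousand well-behaving agents on average or a billion.

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:model} describes the game. Section~\ref{sec:delegation} presents the bound and derives the original theorem from it. Section~\ref{sec:comparison} treats conventional voting, and Section~\ref{sec:conclusion} offers closing remarks. Appendix~\ref{app:proofs} contains all proofs.

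\section{Related Literature}\label{sec:literature}

The model and the theorem that we reprove are due to \citet{GMS}, and theirs is the only earlier proof we know.\footnote{The same authors also wrote a later discussion paper on vote delegation \citep{Risky}. Our comparisons, and the theorem and equation numbers we quote, refer to the arXiv paper only.} In a companion paper, \citet{Unknown} study the same random allocation of votes with a fixed number of delegators. Our function $w$ below appears there under the name $G$.

The game-theoretic analysis of costly voting goes back to \citet{PR} and \citet{Ledyard}, and Poisson games were introduced by \citet{Myerson}. For a Poisson game without delegation, \citet{AV} show that nobody turns out once one alternative has a lead above a threshold of order $1/c^2$. \citet{Midcost} characterize the equilibria when both alternatives have supporters who always vote. Both papers work with explicit formulas for the probability of being pivotal, which we avoid.

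Our tools are classical. The identity $\lambda\E[\varphi(V+1)]=\E[V\varphi(V)]$ for a Poisson variable $V$ with mean $\lambda$ underlies the approximation method of \citet{Chen}. Together with the Cauchy--Schwarz inequality, it yields a variance bound of Cram\'er--Rao type, see \citet{Cacoullos}. Our third step is a version of that bound, and we include its derivation. The same use of Cauchy--Schwarz is familiar from the bound on the total influence of monotone Boolean functions \citep{ODonnell}. In economics, \citet{AS} bound the average influence of players uniformly over mechanisms.

Applied directly, such an argument gives a bound of order $1/\sqrt\lambda$, which is of no help when few agents vote. What we add is the observation that the first two steps turn it into a bound of order $1/\sqrt f$ for the delegation game.

\section{Model}\label{sec:model}

We recall the game of \citet{GMS}. A society chooses between a good and a bad alternative by majority, with a fair coin deciding ties. A commonly known number $f\geq1$ of misbehaving agents vote for the bad alternative. The number of well-behaving agents is Poisson with mean $n>0$. Each of them obtains utility $1$ if the good alternative wins and $0$ otherwise, and either votes for it at cost $c>0$ or delegates for free. Each delegated vote goes, independently, to a uniformly random agent among those who vote, and is cast for that agent's alternative.

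A symmetric strategy profile is given by the probability $\gamma\in[0,1]$ of delegating. Let $D$ and $V$ be the numbers of well-behaving agents who delegate and who vote. They are independent Poisson variables with means $n\gamma$ and $n(1-\gamma)$. From the viewpoint of a single well-behaving agent, the numbers of other delegators and other well-behaving voters have this same joint distribution \citep{Myerson}.

Let $g(x,y)$ equal $1$, $\frac12$ or $0$ according to whether $x>y$, $x=y$ or $x<y$. With $d\geq0$ delegators and $v\geq0$ well-behaving voters, the good alternative wins with probability
\begin{equation}\label{eq:w}
w(d,v):=\E\big[g(v+h,\,f+d-h)\big],\qquad h\sim\Bin\Big(d,\frac{v}{v+f}\Big),
\end{equation}
where $h$ counts the delegated votes that reach well-behaving voters.

\section{Vote Delegation}\label{sec:delegation}

\subsection{Main Result}

An agent who votes raises $V$ by one, and an agent who delegates raises $D$ by one. The gain from voting is therefore
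\begin{equation}\label{eq:xi}
\xi_{n,f}(\gamma):=\E\big[w(D,V+1)-w(D+1,V)\big].
\end{equation}
Written out as a sum, this is the right-hand side of equation~(1) in \citet{GMS}. Voting is a best response if and only if $\xi_{n,f}(\gamma)\geq c$.

As in that paper, we say that \emph{well-behaving agents lose} if $\xi_{n,f}(\gamma)<c$ for all $\gamma\in[0,1]$. In this case the indifference condition $\xi_{n,f}(\gamma)=c$ has no solution, and delegating is the unique best response to every $\gamma$. The only symmetric equilibrium is then $\gamma=1$, in which misbehaving voters hold all votes and win with probability one.

\begin{theorem}\label{thm:main}
For every integer $f\geq1$, every $n>0$ and every $\gamma\in[0,1]$,
\[
\xi_{n,f}(\gamma)\leq\frac{2}{\sqrt f}.
\]
In particular, if $c>0$ and $f>4/c^2$, well-behaving agents lose for every $n>0$.
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:proofs}.
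\end{proof}

Since $5\delta^2/c^2>4/c^2$ for all $\delta\geq1$, Theorem~1 of \citet{GMS} is a special case.

\begin{corollary}\label{cor:original}
Let $c>0$ and let $\delta$ be a positive integer. Put $f^*(c)=5\delta^2/c^2$ and $n^*(f)=f^2/\delta^2$. Then well-behaving agents lose whenever $f\geq f^*(c)$ and $n\geq n^*(f)$.
\end{corollary}

In the original statement, a larger $\delta$ lowers the threshold for $n$ at the price of a higher threshold for $f$. Theorem~\ref{thm:main} shows that this trade-off is unnecessary.

\subsection{Order of the Threshold}

We do not claim that the constant $2$ is optimal. The next observation, which plays no role in the proof of Theorem~\ref{thm:main}, shows that a bound valid for all $n$ and $\gamma$ cannot be of smaller order than $1/\sqrt f$.

\begin{proposition}\label{prop:order}
Let $n=f\geq1$. Then $\xi_{n,f}(0)\geq 1/(2e\sqrt f)$. If, in addition, $f\leq 1/(4e^2c^2)$, it is an equilibrium for all well-behaving agents to vote.
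\end{proposition}

\begin{proof}
The computation is given in Appendix~\ref{app:proofs}.
\end{proof}

\section{Comparison with Conventional Voting}\label{sec:comparison}

Under conventional voting, an agent who does not vote abstains. If well-behaving agents vote with probability $\alpha\in[0,1]$, their turnout $K$ is Poisson with mean $n\alpha$, and the gain from voting is
\[
\eta_{n,f}(\alpha):=\E\big[g(K+1,f)-g(K,f)\big].
\]
It is known from \citet[Section~3.1]{AV} that turnout vanishes once $f$ exceeds a threshold of order $1/c^2$. Our argument recovers this fact as well.

\begin{proposition}\label{prop:conventional}
For every integer $f\geq1$, every $n>0$ and every $\alpha\in[0,1]$, we have $\eta_{n,f}(\alpha)\leq1/\sqrt f$. Hence, if $f>1/c^2$, the only symmetric equilibrium is $\alpha=0$.
\end{proposition}

\begin{proof}
The argument is given in Appendix~\ref{app:proofs}.
\end{proof}

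For $f>4/c^2$, misbehaving voters therefore win with probability one in the symmetric equilibrium of either game, whatever the value of $n$. \citet{GMS} also compare the two rules for low and intermediate values of $f$. Our upper bounds do not address that comparison.

\section{Conclusion}\label{sec:conclusion}

In the Poisson game with uniformly random delegation, the gain from voting never exceeds $2/\sqrt f$. This yields the main theorem of \citet{GMS} and removes its assumption of a large population. The proof uses only two properties of delegation: it preserves expected vote shares, and an extra delegator is no worse than a missing voter. A natural next question is whether similar properties hold when voting weights are unequal or capped.

\begin{thebibliography}{99}

\bibitem[Al-Najjar and Smorodinsky(2000)]{AS}
Al-Najjar, N.~I. and Smorodinsky, R. (2000).
Pivotal Players and the Characterization of Influence.
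\emph{Journal of Economic Theory}, 92(2):318--342.

\bibitem[Cacoullos(1982)]{Cacoullos}
Cacoullos, T. (1982).
On Upper and Lower Bounds for the Variance of a Function of a Random Variable.
\emph{Annals of Probability}, 10(3):799--809.

\bibitem[Chen(1975)]{Chen}
Chen, L.~H.~Y. (1975).
Poisson Approximation for Dependent Trials.
\emph{Annals of Probability}, 3(3):534--545.

\bibitem[Gersbach et~al.(2021a)]{GMS}
Gersbach, H., Mamageishvili, A., and Schneider, M. (2021a).
Vote Delegation and Misbehavior. arXiv:2102.08823.

\bibitem[Gersbach et~al.(2021b)]{Unknown}
Gersbach, H., Mamageishvili, A., and Schneider, M. (2021b).
Vote Delegation with Unknown Preferences. arXiv:2102.08835.

\bibitem[Gersbach et~al.(2022)]{Risky}
Gersbach, H., Mamageishvili, A., and Schneider, M. (2022).
Risky Vote Delegation. CEPR Discussion Paper DP17044.

\bibitem[Gersbach et~al.(2017)]{AV}
Gersbach, H., Mamageishvili, A., and Tejada, O. (2017).
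Assessment Voting in Large Electorates. arXiv:1712.05470.

\bibitem[Gersbach et~al.(2025)]{Midcost}
Gersbach, H., Schichl, A., and Tejada, O. (2025).
No Midcost Democracy. arXiv:2507.07300.

\bibitem[Ledyard(1984)]{Ledyard}
Ledyard, J.~O. (1984).
The Pure Theory of Large Two-Candidate Elections.
\emph{Public Choice}, 44(1):7--41.

\bibitem[Myerson(1998)]{Myerson}
Myerson, R.~B. (1998).
Population Uncertainty and Poisson Games.
\emph{International Journal of Game Theory}, 27:375--392.

\bibitem[O'Donnell(2014)]{ODonnell}
O'Donnell, R. (2014).
\emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Palfrey and Rosenthal(1983)]{PR}
Palfrey, T.~R. and Rosenthal, H. (1983).
A Strategic Calculus of Voting.
\emph{Public Choice}, 41(1):7--53.

\end{thebibliography}

\clearpage
\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $d$ and $v$ are nonnegative integers, and we set $w(d,-1):=0$.

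\medskip\noindent
\textbf{Step 1. The winning probability.}
For $x,y\geq0$ with $x+y>0$, we have $g(x,y)\leq 2x/(x+y)$: the left side is $0$ if $x<y$, and the right side is at least $1$ otherwise. Inserting this into~\eqref{eq:w}, and using $\E[h]=dv/(v+f)$ and $2\sqrt{vf}\leq v+f$, we obtain
\begin{equation}\label{eq:share}
0\leq w(d,v)\leq\frac{2\,\E[v+h]}{v+f+d}=\frac{2v}{v+f}\leq\sqrt{\frac vf}.
\end{equation}

\noindent
\textbf{Step 2. An extra delegator is no worse than a missing voter.}
We claim that
\begin{equation}\label{eq:swap}
w(d+1,v)\geq w(d,v-1).
\end{equation}
This is clear for $v=0$. For $v\geq1$, the margins of the good alternative in the two elections are $2h+m$ and $2h'+m$, with the same constant $m=v-f-d-1$, where
\[
h\sim\Bin\Big(d+1,\frac{v}{v+f}\Big),\qquad h'\sim\Bin\Big(d,\frac{v-1}{v-1+f}\Big).
\]
The variable $h$ has more trials and a higher success probability than $h'$. Generating the trials of both from the same uniform random numbers thus gives $h\geq h'$. Since $g$ is a nondecreasing function of the margin, \eqref{eq:swap} follows.

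\medskip\noindent
\textbf{Step 3. Averaging over turnout.}
Let $\lambda:=n(1-\gamma)$ and $\varphi(v):=\E[w(D,v)+w(D,v-1)]$. By~\eqref{eq:share}, we have $0\leq\varphi(v)\leq2\sqrt{v/f}$. By~\eqref{eq:xi}, \eqref{eq:swap} and the independence of $D$ and $V$,
\[
\xi_{n,f}(\gamma)\leq\E\big[w(D,V+1)-w(D,V-1)\big]=\E\big[\varphi(V+1)-\varphi(V)\big].
\]
If $\lambda=0$, the right side is at most $\varphi(1)\leq2/\sqrt f$. If $\lambda>0$, the relation $\lambda P[V=v-1]=vP[V=v]$ gives $\lambda\E[\varphi(V+1)]=\E[V\varphi(V)]$. As $V$ has mean and variance $\lambda$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cs}
\E\big[\varphi(V+1)-\varphi(V)\big]
=\frac{\E[(V-\lambda)\varphi(V)]}{\lambda}
\leq\frac{\sqrt{\E[(V-\lambda)^2]}\,\sqrt{\E[4V/f]}}{\lambda}
=\frac{2}{\sqrt f}.
\end{equation}
This proves the bound. Finally, $f>4/c^2$ implies $2/\sqrt f<c$, so well-behaving agents lose.
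\end{proof}

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:order}]
For $\gamma=0$ and $n=f$, we have $D=0$, and $V$ is Poisson with mean $f$. By~\eqref{eq:w},
\[
w(0,v+1)-w(1,v)=\frac{f}{v+f}\big(g(v+1,f)-g(v,f+1)\big).
\]
This is nonnegative for every $v$ and equals $\frac12$ for $v=f$. With Stirling's bound $f!\leq e\,f^{f+1/2}e^{-f}$, valid for all integers $f\geq1$, we get
\[
\xi_{f,f}(0)\geq\frac12\,P[V=f]=\frac{f^fe^{-f}}{2\,f!}\geq\frac{1}{2e\sqrt f}.
\]
If $f\leq1/(4e^2c^2)$, the right side is at least $c$, so voting is a best response to $\gamma=0$.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:conventional}]
The estimate~\eqref{eq:cs}, like its counterpart for $\lambda=0$, uses only that $V$ is Poisson and that $0\leq\varphi(v)\leq2\sqrt{v/f}$. By~\eqref{eq:share}, it applies to $\varphi(v)=2g(v,f)=2w(0,v)$, with $K$ in place of $V$. This gives $2\eta_{n,f}(\alpha)\leq2/\sqrt f$. If $f>1/c^2$, then $\eta_{n,f}(\alpha)<c$, so abstaining is the unique best response to every $\alpha$.
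\end{proof}

\end{document}
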